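# The sharp range of asymptotic optimality of multivariate generalized cross validation in adaptive smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** An adaptive smoothing spline can carry a separate smoothing parameter on each of the $n-1$ design intervals. We determine how freely these parameters may vary if their choice by multivariate generalized cross validation (mGCV) is to be asymptotically optimal. We prove a finite-sample oracle inequality, with leading constant tending to one, under a growing budget on the total variation of $\log\lambda(x)$. The number of steps, their locations and the ratio $\max\lambda/\min\lambda$ need no separate restriction, and no eigenvalue condition is assumed. The budget is sharp, with no logarithmic gap: at the critical order, no estimator is asymptotically optimal. This corrects and sharpens the optimality theorem of Kim and Huo (2014). We also settle their open problem on the divergence of the oracle risk.

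**MSC subject classifications:** Primary 62G20; secondary 62G08.

**Keywords and phrases:** Adaptive smoothing splines, asymptotic optimality, generalized cross validation, oracle inequality, total variation.

## 1. Introduction

Suppose that a curve $f$ is to be recovered from

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $x_i$ are equally spaced and the errors are independent with unknown variance. The ordinary smoothing spline has one smoothing parameter. It is commonly chosen by generalized cross validation (GCV; Craven and Wahba, 1979), and Li (1986) proved that the resulting loss is asymptotically the smallest available. When the roughness of $f$ changes with location, it is natural to minimize

$$\sum_{i=1}^n\{y_i-G(x_i)\}^2+\int\lambda(x)\{G^{(m)}(x)\}^2dx\tag{2}$$

over the Sobolev space $W_2^m$, with a penalty function $\lambda(x)$. Step functions were used by Pintore, Speckman and Holmes (2006) and Liu and Guo (2010), and Wang, Du and Shen (2013) derived the equivalent kernel. Kim and Huo (2014) allowed one value $\lambda_i$ per design interval. They stated that the mGCV choice of $(\lambda_1,\dots,\lambda_{n-1})$ is asymptotically optimal under analogues of Li's conditions.

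We show that those conditions are not sufficient, and we find the condition that is needed. We keep all $n-1$ parameters and limit

$$V(\lambda)=\sum_{i=1}^{n-2}|\log\lambda_{i+1}-\log\lambda_i|\tag{3}$$

to a budget $v_n$. Let $r_n/n$ be the smallest risk in the search set, in units of the noise variance. Let $E_n$ be the sum of squared errors of a piecewise polynomial approximation to $f$ with degree below $m$ and $o(r_n)$ pieces. Our main theorem says that, when $1\ll r_n\ll n$, mGCV is asymptotically optimal if

$$v_n^2(r_n+E_n)=o(r_n^3).$$

A converse shows that $o$ cannot be replaced by $O$, whatever estimator is used. For the cubic spline and almost every path of integrated Brownian motion, mGCV is optimal if and only if $v_n=o(n^{1/4})$. Smoother curves allow a smaller budget, because a slight ripple in $\lambda$ then moves the fit enough to follow the noise.

Oracle inequalities for unbiased risk criteria are known for ordered families of smoothers (Kneip, 1994; Cao and Golubev, 2006) and for finite families and ridge paths (Li, 1987; Arlot and Bach, 2009). Gu and Ma (2005) studied GCV with several tuning parameters. Barnhard (2026) treats general parametric families, with a remainder that grows at least linearly in the number of parameters. Such bounds are uninformative for $n-1$ parameters.

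Three other works are close in spirit. Beran and Dümbgen (1998) minimized estimated risk over infinite-dimensional classes, including classes of bounded variation. Their smoothers are diagonal in one fixed basis, whereas ours do not commute. Fan, Hall, Martin and Patil (1996) cross-validated smoothly varying kernel bandwidths. Devroye and Lugosi (2000) showed that an unrestricted bandwidth function cannot be tuned in kernel density estimation. To our knowledge, no sharp threshold was known for (2).

Section 2 reviews the estimator and the earlier optimality statements. Section 3 contains the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. A review of adaptive smoothing splines and mGCV

### 2.1. A review of adaptive smoothing splines

Fix $m\ge1$; the cubic spline has $m=2$. We measure $x$ in units of the design spacing, so that $x_i=i$. This multiplies every $\lambda_i$ by the same factor. A vector $\lambda\in(0,\infty)^{n-1}$ is identified with the function equal to $\lambda_i$ on $[i,i+1)$. The vector $f=(f_1,\dots,f_n)^T$ is arbitrary and may change with $n$.

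The errors have mean zero and a common variance. The mGCV choice is invariant under rescaling of $y$, so we take the variance to be one. We assume $\mathbb E\exp(\epsilon_i^2/\kappa^2)\le2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and $\kappa$.

The exact minimizer of (2) has fitted values $S(\lambda)y$, where

$$S(\lambda)=\{I+\Sigma(\lambda)\}^{-1},\qquad z^T\Sigma(\lambda)z=\min\Big\{\int_1^n\lambda\,(G^{(m)})^2:G(i)=z_i\text{ for all }i\Big\}.$$

The loss and the unnormalized risk are

$$L_n(\lambda)=n^{-1}\|f-S(\lambda)y\|^2,\qquad R(\lambda)=n\,\mathbb EL_n(\lambda)=\|(I-S(\lambda))f\|^2+\operatorname{tr}S(\lambda)^2.$$

### 2.2. A review of mGCV and its optimality

The criterion is

$$\mathrm{mGCV}(\lambda)=\frac{n^{-1}\|y-S(\lambda)y\|^2}{\{1-n^{-1}\operatorname{tr}S(\lambda)\}^2}.\tag{4}$$

Given a search set $\Lambda_n$, let $\hat\lambda$ be any point of $\Lambda_n$ at which (4) is within a factor $1+1/n$ of its infimum. It is *asymptotically optimal* if

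$$L_n(\hat\lambda)\Big/\inf_{\lambda\in\Lambda_n}L_n(\lambda)\to1\quad\text{in probability.}\tag{5}$$

For constant $\lambda$ and Gaussian errors, Li (1986) proved (5) under three conditions.

**(A.1)** $\inf_\lambda R(\lambda)\to\infty$.

**(A.2)** The increasing eigenvalues $\tau_j$ of $\Sigma(\lambda)$ satisfy $(\sum_{j>q}\tau_j^{-1})^2=o(n\sum_{j>q}\tau_j^{-2})$ whenever $m\le q=o(n)$.

**(A.3)** $L_n(\lambda_n)\to0$ in probability for some sequence $\lambda_n$.

Kim and Huo (2014, Theorem 10) state the same implication for $m=2$ and $\Lambda_n=(0,\infty)^{n-1}$. Their Theorem 7 verifies (A.2) when $\max\lambda/\min\lambda$ is bounded, and they leave open when (A.1) holds.

Their inequality (29) bounds a supremum over $\lambda$ by Chebyshev's inequality at a single $\lambda$. This gap cannot be closed. Section 4 gives curves satisfying (A.1) and (A.3) for which (5) fails. It fails on the whole orthant, and also on the set $\{\max\lambda\le M\min\lambda\}$, throughout which (A.2) holds.

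## 3. Penalties of bounded variation and mGCV

### 3.1. A budget for spatial adaptivity

For $v\ge0$, define

$$\Lambda(v)=\{\lambda\in[1,\infty)^{n-1}:V(\lambda)\le v\}.$$

This set has full dimension $n-1$ whenever $v>0$. The quantity $\lambda_i^{1/(2m)}$ acts as a local bandwidth, so the lower limit only asks that the bandwidth be at least one design spacing.

Some protection against interpolation is needed. Take $\lambda=1$ on $[i,i+m]$ and let $\lambda\to0$ elsewhere. Then $\Sigma(\lambda)$ tends to a matrix of rank one, and $\mathrm{mGCV}(\lambda)\to n(u_i^Ty)^2$, where $u_i$ is the normalized $m$th difference at $i$. For bounded $f$ and Gaussian errors, the minimum over $\lfloor n/(m+1)\rfloor$ disjoint windows is $O_p(1/n)$. A consistent fit has $\mathrm{mGCV}\ge1-o_p(1)$, so the wholly unrestricted mGCV choice is inconsistent.

Call a set of consecutive indices a *block*. The regularity of $f$ enters only through

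$$E_d(k)=\min\|f-Q\|^2,$$

where $Q$ is a polynomial of degree below $d$ on each block of some partition of $\{1,\dots,n\}$ into at most $k$ blocks.

### 3.2. The oracle risk

We first answer the open question about (A.1).

**Theorem 1.** *Let $f_i=F(i/n)$ with $F$ continuous on $[0,1]$. Then $\inf_{\lambda\in(0,\infty)^{n-1}}R(\lambda)\to\infty$ if and only if $F$ is not a piecewise polynomial of degree below $m$ with finitely many pieces.*

The proof is in Appendix A. Within a budget, the risk has a quantitative lower bound.

**Theorem 2.** *For every $\lambda\in\Lambda(v)$, integer $k\ge1$ and $\delta\in(0,1]$,*

$$E_{2m}\big(C\{R(\lambda)+k+v/\delta\}\big)\le C\{R(\lambda)+\delta^2E_m(k)\}.$$

The proof is in Appendix B.

### 3.3. Uniform consistency of mGCV

Let $\Lambda_n$ be any nonempty deterministic subset of $\Lambda(v)$, and put $r=\inf_{\Lambda_n}R$. For an arbitrary integer $k\ge1$, set

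$$\eta=\max\left\{\Big(\frac{v^2\{r+E_m(k)\}}{r^3}\Big)^{1/10},\ \Big(\frac{k+\log r}{r}\Big)^{1/2},\ \frac rn\right\}.\tag{6}$$

**Theorem 3.** *Suppose that $r\ge3$ and $\eta\le c$. With probability at least $1-Ce^{-\eta^2r}$, the following hold simultaneously for all $\lambda\in\Lambda_n$, with $T=\operatorname{tr}S(\lambda)$:*

$$|nL_n(\lambda)-R(\lambda)|\le C\eta R(\lambda),\tag{7}$$

$$\Big|\big(1-\tfrac Tn\big)^2\{n\,\mathrm{mGCV}(\lambda)-\|\epsilon\|^2\}-\big\{R(\lambda)-\tfrac{T^2}n\big\}\Big|\le C\eta R(\lambda).\tag{8}$$

The proof is in Appendix C. It combines Dirichlet–Neumann bracketing, the adaptive partitions of Birman and Solomyak (1967), and a union bound over linear spaces as in Birgé and Massart (2001). Logarithmic losses are avoided by resolving each jump of $\lambda$ only as precisely as the fit requires.

### 3.4. Asymptotic optimality of mGCV

For a sequence of search sets with budgets $v_n$, put $r_n=\inf_{\Lambda_n}R$. Consider the following conditions.

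**(B.1)** $r_n\to\infty$.

**(B.2)** $v_n^2\{r_n+E_m(k_n)\}=o(r_n^3)$ for some positive integers $k_n=o(r_n)$.

**(B.3)** $r_n=o(n)$.

The first and third correspond to (A.1) and (A.3).

**Theorem 4 (Asymptotic optimality).** *Under the assumptions of Theorem 3, with probability at least $1-Ce^{-\eta^2r}\ge1-C/r$,*

$$L_n(\hat\lambda)\le(1+C\eta)\inf_{\lambda\in\Lambda_n}L_n(\lambda).\tag{9}$$

*In particular, (5) holds for any $\Lambda_n\subset\Lambda(v_n)$ under (B.1)–(B.3).*

The proof is in Appendix D. In the bounded-ratio setting of Kim and Huo, the lower limit on $\lambda$ can be dropped.

**Theorem 5.** *Let $M$ be fixed and $\|f\|^2\le Mn$. Suppose that every $\lambda\in\Lambda_n\subset(0,\infty)^{n-1}$ has $V(\lambda)\le v_n$ and $\max\lambda\le M\min\lambda$. Then (B.1)–(B.3) imply (5).*

The proof is in Appendix E. The case $v_n=0$ recovers Li's theorem for equally spaced splines and bounded $f$.

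### 3.5. Sharpness of the budget

Take any sequences with $s_n\to\infty$, $s_n=o(n)$ and $s_n\le a_n=o(s_n^{2m+1})$. They prescribe the orders of $r_n$ and $r_n+E_m(r_n)$. Let $\mathcal F_n$ consist of the vectors $f$ that satisfy the following conditions, for a fixed $C_0$.

**(C.1)** $E_m(k)\le C_0a_n(s_n/k)^{2m}$ for all integers $k\in[C_0,s_n]$.

**(C.2)** $E_{2m}(s_n/C_0)\ge s_n/C_0$.

**(C.3)** $\inf_{\Lambda(v_n)}R\le C_0s_n$.

**Theorem 6 (Sharp threshold).** *Put $v_n^*=(s_n^3/a_n)^{1/2}$.*

*(a) If $v_n=o(v_n^*)$, then mGCV over $\Lambda(v_n)$ is asymptotically optimal for every sequence $f\in\mathcal F_n$.*

*(b) Let the errors be Gaussian and $C_0$ be sufficiently large. Suppose that $v_n/v_n^*$ is bounded away from zero along a subsequence. There is $c_1>0$ such that, for every estimator $\tilde f$, some sequence $f\in\mathcal F_n$ satisfies*

$$P\Big\{n^{-1}\|\tilde f-f\|^2\ge(1+c_1)\inf_{\Lambda(v_n)}L_n\Big\}\to1$$

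*along that subsequence. For any $M>1$, this remains true, with a smaller $c_1$, when the infimum is restricted to $\max\lambda\le M\min\lambda$.*

The proof is in Appendix F. On these classes, mGCV is therefore asymptotically optimal exactly when some estimator is.

## 4. Examples

**A smoothness scale.** For $0<\beta<2m$, take $s_n=n^{1/(2\beta+1)}$ and $a_n=s_n^{1+2(\beta-m)_+}$. Then (C.1) follows from $E_m(k)\lesssim nk^{-2\min(\beta,m)}$, and (C.2) follows from $E_{2m}(k)\gtrsim nk^{-2\beta}$. Condition (C.3) says that the usual rate $n^{-2\beta/(2\beta+1)}$ is attainable. The critical budget is

$$v_n^*=n^{\min(1,\,m+1-\beta)/(2\beta+1)}.$$

For the cubic spline it takes the following values.

| $\beta$ | $1$ | $3/2$ | $2$ | $5/2$ | $3$ |
|---|---|---|---|---|---|
| $v_n^*$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ | $n^{1/12}$ | $1$ |

**A fixed curve.** Let $f_i=F(i/n)$, where $F$ is $(m-1)$-fold integrated Brownian motion, and let the errors be Gaussian. By Brownian scaling, $f$ is the random vector of Appendix F with $s_n=a_n=n^{1/(2m)}$. By Lemma 11 and the Borel–Cantelli lemma, almost every path belongs to $\mathcal F_n$ for all large $n$.

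Appendix F shows that the event in Theorem 6(b) has joint probability tending to one. Its conditional probability given $F$ therefore tends to one almost surely along a further subsequence. Hence, given $(v_n)$, for almost every path,

$$\text{mGCV over }\Lambda(v_n)\text{ is asymptotically optimal}\iff v_n=o(n^{1/(2m)}).$$

The same argument shows that any given selection rule violates (5), for almost every path, on any set containing $\{\max\lambda\le M\min\lambda\}$ with $M>1$. Yet (A.1) holds by Theorem 1, and (A.3) holds by Lemma 11. This is the counterexample announced in Section 2.2.

**A curve with jumps.** Add to this path a fixed step function with $q$ jumps. This shifts the argument of $E_d$ by at most $q$, so (C.1) and (C.2) persist with a larger $C_0$. Take $\lambda_i=1$ on the intervals containing a jump and $\lambda_i=n^{2m-1}$ elsewhere. Then $V(\lambda)\le Cq\log n$. Also $R(\lambda)=O(n^{1/(2m)})$, by (11), Lemma 7 and the proof of Lemma 11. Thus mGCV is asymptotically optimal whenever $Cq\log n\le v_n=o(n^{1/(2m)})$, and the unknown jumps do not affect its rate.

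## 5. Conclusion

The mGCV can tune $n-1$ smoothing parameters optimally, provided that the total variation of their logarithms obeys (B.2). No procedure tolerates a budget of larger order on the classes of Theorem 6. We have assumed equal spacing and sub-Gaussian errors, and we do not claim that the exponent $1/10$ in (6) is best. Choosing the budget itself from the data remains open.

## Appendix A: Preliminaries and proof of Theorem 1

For a block $J$, write $[J]=[\min J,\max J]$. The symbols $\langle\cdot,\cdot\rangle_J$, $\|\cdot\|_J$ and $\operatorname{dist}_J$ refer to sums over $J$, with functions evaluated at the integers. Let $\mathcal P_d$ be the polynomials of degree below $d$. Put $\lambda_n=\lambda_{n-1}$ and

$$\ell_i=\lambda_i^{1/(2m)},\qquad\ell_J=\min_{J}\ell_i,\qquad h_J=\log\frac{\max_J\lambda}{\min_J\lambda},\qquad D=\sum_{i=1}^n\ell_i^{-1}.$$

Write $S=S(\lambda)$ and $b=(I-S)f$, and let $g$ be the spline fitted to the noiseless data $f$. Put $\phi_x(i)=(i-x)_+^{m-1}/(m-1)!$. The Euler equation and Taylor's formula give

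$$\int\lambda g^{(m)}\psi^{(m)}=\langle b,\psi\rangle\quad(\psi\in W_2^m),\qquad\lambda(x)g^{(m)}(x)=\langle b,\phi_x\rangle.\tag{10}$$

For every vector $z$,

$$z^T(I-S)z=\min_G\Big\{\|z-G\|^2+\int\lambda(G^{(m)})^2\Big\},\quad z^TSz=\max_G\Big\{2\langle z,G\rangle-\|G\|^2-\int\lambda(G^{(m)})^2\Big\}.\tag{11}$$

On a block of size $N>m$, the penalty matrix for $\lambda\equiv1$ is $\nabla^TB^{-1}\nabla$. Here $\nabla$ is the $m$th difference matrix and $B$ is the Gram matrix of the cardinal B-splines of order $m$. By the stability of B-splines, $cI\le B\le CI$ (DeVore and Lorentz, 1993, Chapter 5). The matrix $\nabla$ arises by deleting $m$ rows from the cyclic difference matrix, whose singular values are $|2\sin(\pi j/N)|^m$. By interlacing, the increasing eigenvalues of the penalty matrix satisfy

$$c\{(j-m-1)_+/N\}^{2m}\le\tau_j\le C(j/N)^{2m}.\tag{12}$$

This is trivially true for $N\le m$ as well.

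Let $S_J(t)$ be the spline smoother on $J$ with constant penalty $t$. By (12),

$$\operatorname{tr}S_J(t)\le C(1+|J|t^{-1/(2m)}).\tag{13}$$

Let $W_0(J)$ consist of the functions in $W_2^m([J])$ whose derivatives of order below $m$ vanish at both ends. Define $S_J^0(t)$ by restricting the maximum in (11), on $J$, to $W_0(J)$. Then $0\le S_J^0(t)\le S_J(t)$. Their difference has rank at most $2m$, because the two fits agree whenever the unrestricted fit satisfies the $2m$ boundary conditions.

Take any partition into blocks, and numbers with $t_J\le\lambda\le t_J'$ on $J$. Restricting $G$ in (11) gives the first inequality below. Lowering the penalty and dropping it between blocks gives the second:

$$\bigoplus_JS_J^0(t_J')\le S\le\bigoplus_JS_J(t_J).\tag{14}$$

**Lemma 7.** *Let $\lambda\in\Lambda(v)$. Then $\operatorname{tr}S\le C(D+v+1)$. For each $\theta\in(0,1)$, at least $c_\theta D-C(v+1)$ eigenvalues of $S$ are at least $1-\theta$. In particular, $D\le C\{R(\lambda)+v\}$.*

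*Proof.* Cutting greedily from the left gives at most $v+1$ blocks with $h_J\le1$. The first claim follows from (13) and (14). For $t\ge1$, (12) shows that $S_J(t)$ has at least $c_\theta|J|t^{-1/(2m)}-1$ eigenvalues of size at least $1-\theta$. Passing to $S_J^0(t)$ loses at most $2m$ of them, so (14) gives the second claim. The last claim uses $\theta=1/2$ and $R\ge\operatorname{tr}S^2\ge1$. □

*Proof of Theorem 1.* Suppose that $F$ has $q$ polynomial pieces. Let $\lambda_i\to0$ on the design intervals separating the pieces, and $\lambda_i\to\infty$ elsewhere. Then $\|b\|^2\le f^T(I-S)f\to0$ by (11), and $\limsup\operatorname{tr}S\le mq$ by (14). Hence $\inf R\le mq$.

Otherwise, infinitely many points have no neighborhood on which $F\in\mathcal P_m$. Given $q$, choose disjoint closed intervals $I_1<\dots<I_q$ in $(0,1)$, on none of which $F\in\mathcal P_m$. Suppose that $R(\lambda)$ stays bounded along a subsequence, for some choice of $\lambda$ at each $n$. Constants may now depend on this bound, on $F$ and on the intervals.

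Put $w_j=\int_{nI_j}dx/\lambda$. By (10), $\int_{nI_j}|g^{(m)}|\le Cn^{m-1/2}w_j$. Since $\|b\|$ is bounded, Taylor's formula gives, for large $n$,

$$c\sqrt n\le\operatorname{dist}_{nI_j}(g,\mathcal P_m)\le Cn^{2m-1}w_j.$$

For $\alpha\in\mathbb R^q$, let $G=\sum_j\alpha_jw_j^{-1}\int_{nI_j}\phi_x\,dx/\lambda(x)$. Its penalty is $\sum_j\alpha_j^2/w_j\le Cn^{2m-3/2}\|\alpha\|^2$. On the gap following $nI_j$, it is a polynomial with $G^{(m-1)}=\alpha_1+\dots+\alpha_j$. Therefore $\|G\|^2\ge cn^{2m-1}\|\alpha\|^2$.

Thus $q$ eigenvalues of $\Sigma(\lambda)$ tend to zero, and $\liminf R(\lambda)\ge q$. As $q$ was arbitrary, this is a contradiction. □

## Appendix B: Proof of Theorem 2

Fix a partition $\Pi_0$ attaining $E_m(k)$. It does not depend on $\lambda$ or on the noise. Call a block *dyadic* if it is obtained from a block of $\Pi_0$ by repeated halving, with halves differing in size by at most one. A half has between $1/3$ and $2/3$ of the size of its parent.

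Put $\beta_J=\|b\|_J+\operatorname{dist}_J(f,\mathcal P_m)$. Every partition $\Pi$ into dyadic blocks satisfies

$$\sum_{J\in\Pi}\beta_J^2\le2R(\lambda)+2E_m(k),\qquad\sum_{J\in\Pi}h_J\le v.\tag{15}$$

**Lemma 8.** *For $0<\alpha\le1$, at most $C(\alpha D+v)$ dyadic blocks have $\ell_J<\alpha|J|$.*

*Proof.* First count those with $\max_J\ell_i\le2\alpha|J|$, by charging $1/|J|$ to each $i\in J$. The blocks containing $i$ have geometrically increasing sizes, so $i$ is charged at most $6\alpha/\ell_i$.

In each remaining block, $\log\ell_i$ crosses the interval $[\log(\alpha|J|),\log(2\alpha|J|)]$, which has length $\log2$. For the nested blocks containing a given pair $\{i,i+1\}$, these intervals have bounded overlap. The number of such blocks is therefore at most $C\sum_i|\log\ell_{i+1}-\log\ell_i|\le Cv$. □

By Markov's inequality for polynomials, every nonzero $\pi\in\mathcal P_m$ has constant sign and satisfies $|\pi|\ge\frac12\sup_{[J]}|\pi|$ on a subinterval of $[J]$ of relative length $c$. Fix an integer $N_0=N_0(m)\ge2$ so large that, when $|J|\ge N_0$, this subinterval contains $(m+1)q$ consecutive integers for some integer $q\ge c|J|$. In particular, $\sup_{[J]}|\pi|\le C|J|^{-1/2}\|\pi\|_J$. Least squares projection onto $\mathcal P_m$ is thus uniformly bounded in the maximum norm.

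**Lemma 9.** *If $N_0\le|J|\le2N_0\ell_J$, then $g=\gamma+e$ on $[J]$, where $\gamma^{(m)}=\pi/\lambda$ for some $\pi\in\mathcal P_m$, and*

$$|e^{(j)}|\le C|J|^{-j-1/2}\|b\|_J\ \ (0\le j\le m),\qquad\operatorname{dist}_J(\gamma,\mathcal P_m)\le C\beta_J,\qquad\frac{\sup_{[J]}|\pi|}{\max_J\lambda}\le\frac{C\beta_J}{|J|^{m+1/2}}.$$

*Proof.* In (10), the terms with $i>\max J$ form a polynomial $\pi(x)$ on $[J]$. The other terms sum to a function $u$ with $|u|\le|J|^{m-1/2}\|b\|_J$. Let $e$ be the $m$-fold integral of $u/\lambda$ from $\min J$. Since $\lambda\ge c|J|^{2m}$, the first bound follows. The second follows from $\gamma=f-b-e$ on $J$.

On the subinterval described above there are $q$ differences of $\gamma$ of order $m$ and step $q$, with disjoint supports. Each has absolute value at least $q^m\sup|\pi|/(2\max_J\lambda)$. Their sum of squares is at most $4^m\operatorname{dist}_J(\gamma,\mathcal P_m)^2$, which gives the third bound. □

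Call $J$ *stiff* if $|J|\le N_0\ell_J$. Singletons are stiff. Let $\mathrm{TV}_I(z)$ be the total variation of the sequence $z$ on $I$, and put $|z|_I=\max_I|z|+\mathrm{TV}_I(z)$.

**Lemma 10.** *Let $J$ be a stiff dyadic block and $0<\delta\le1$. There is a partition of $J$ into at most $C(1+h_J/\delta)$ dyadic blocks $I$, and a vector $Q$ belonging to $\mathcal P_{2m}$ on each of them, such that*

$$\sum_I|I|\,|g-Q|_I^2\le C(\|b\|_J^2+\delta^2\beta_J^2).\tag{16}$$

*Proof.* We begin with the halving argument of Birman and Solomyak (1967). If $\mathrm{TV}_I(z)=t>0$ and $q\ge1$, then the dyadic block $I$ has a partition into at most $Cq$ dyadic blocks $I'$ with

$$\sum_{I'}|I'|\,\mathrm{TV}_{I'}(z)^2\le C|I|t^2/q^2.\tag{17}$$

To see this, halve a block as long as $|I'|\mathrm{TV}_{I'}(z)^2>|I|t^2/q^3$. A block halved in generation $j$ has size at most $2^{1-j}|I|$. Hence at most $\min\{2^j,(2^{1-j}q^3)^{1/2}\}$ blocks are halved in that generation. These numbers sum to at most $Cq$, which proves (17).

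If $|J|<N_0$, use singletons and $Q=g$. Otherwise apply Lemma 9, and write $h=h_J$. The term $e$ contributes at most $C\|b\|_J^2$ to (16), for any partition.

Let $\gamma_0\in\mathcal P_{2m}$ be the $m$-fold integral of $\pi/\max_J\lambda$ from $\min J$. Let $z$ be the residual of $\gamma-\gamma_0$ after projection onto $\mathcal P_m$. Lemma 9 gives

$$\|z\|_J\le C\beta_J,\qquad\max_J|z|\le C(\exp h-1)\beta_J|J|^{-1/2}.$$

Moreover, $z^{(m)}$ is $\pi$ times a nonnegative function. Repeated integration shows that $z$ consists of at most $C$ monotone runs.

It suffices to find a partition of the stated size with $\sum|I|\mathrm{TV}_I(z)^2\le C\delta^2\beta_J^2$. We can then take $Q=\gamma-z+z(\min I)$ on each $I$. If $h\le1$, apply (17) to $J$ with $q=1+h/\delta$.

If $h>1$, let $\mathcal E$ be the set of endpoints of the monotone runs. Starting from $J$, halve $I$ as long as $\operatorname{dist}(I,\mathcal E)<2|I|$ and $|I|>\max\{1,|J|\exp(-2h)\}$. There are at most $Ch$ generations, with at most $C$ halvings in each. We claim that the resulting blocks satisfy

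$$\sum_I|I|\max_Iz^2\le C\beta_J^2.\tag{18}$$

Singletons contribute at most $\|z\|_J^2$. The other blocks with $\operatorname{dist}(I,\mathcal E)<2|I|$ have total size at most $C|J|\exp(-2h)$, so the maximum bound on $z$ handles them.

Each remaining block has $2|I|\le\operatorname{dist}(I,\mathcal E)\le9|I|$, because its parent was halved. Enlarge it by $|I|$ indices on each side to obtain $I^*$. Since $z$ is monotone on $I^*$, we have $|I|\max_Iz^2\le\|z\|_{I^*}^2$. Every point of $I^*$ has distance comparable to $|I|$ from $\mathcal E$, and the blocks $I$ are disjoint. Hence the sets $I^*$ have bounded overlap, which proves (18).

Finally, apply (17) with $q=1/\delta$ to each of these at most $Ch$ blocks, using $\mathrm{TV}_I(z)\le C\max_I|z|$. □

*Proof of Theorem 2.* Halve the blocks of $\Pi_0$ until all are stiff. By Lemmas 7 and 8, at most $k+C\{R(\lambda)+v\}$ blocks result. Apply Lemma 10 to each, and use (15) and $f-Q=b+(g-Q)$. □

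## Appendix C: Proof of Theorem 3

Put $p=r+E_m(k)$ and $\delta=\eta^2(r/p)^{1/2}$. Fix $\bar r\in\{2r,4r,8r,\dots\}$, and consider the $\lambda\in\Lambda_n$ with $\bar r/2\le R(\lambda)<\bar r$. By (6), Lemma 7 and (15),

$$k+\log\bar r\le C\eta^2\bar r,\qquad v/\delta\le\eta^3r,\qquad D+\operatorname{tr}S\le C\bar r,\qquad\delta^2\sum_{J\in\Pi}\beta_J^2\le C\eta^2\bar r,\tag{19}$$

where $\Pi$ is any dyadic partition.

**Step 1: a partition adapted to $\lambda$.** Starting from $\Pi_0$, halve every block that is not stiff and has $h_J>\delta$. Let $\Pi$ be the final partition, and call its non-stiff blocks *flat*.

By Lemma 8, at most $C(\eta^2D+v)$ halved blocks have $\ell_J<\eta^2|J|$. The other halved blocks have $\ell_J/|J|\in[\eta^2,1)$. This ratio grows by a factor of at least $3/2$ at each halving, so an index lies in at most $C\log(1/\eta)$ of them. Each carries variation above $\delta$, so their number is at most $C(v/\delta)\log(1/\eta)$. Thus $|\Pi|\le C\eta^2\bar r$.

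**Step 2: bracketing.** On a stiff block, put $t_J=(|J|/N_0)^{2m}$. On a flat block, let $t_J$ be the largest element of $e^{\delta\mathbb Z}$ not exceeding $\min_J\lambda$, so that $t_J\le\lambda\le e^{2\delta}t_J$ on $J$.

Let $S^+=\bigoplus_JS_J(t_J)$. Let $S^-$ equal $S_J^0(e^{2\delta}t_J)$ on flat blocks and zero on stiff blocks. We use (13), (14), the rank bound and the inequality $S_J(e^{2\delta}t)\ge e^{-2\delta}S_J(t)$ to obtain

$$0\le S^-\le S\le S^+\le I,\qquad\operatorname{tr}(S^+-S^-)\le C(|\Pi|+\delta D)\le C\eta^2\bar r.\tag{20}$$

In particular, $\operatorname{tr}S^+\le C\bar r$.

**Step 3: the bias.** Let $J$ be flat. Cover $[J]$ by intervals $[J']$ with $J'\subset J$ and $|J'|=\lceil N_0\ell_J\rceil$, using each index at most three times. Lemma 9 gives $|g^{(m)}|\le C|J'|^{-m-1/2}\beta_{J'}$ on $[J']$. Summing, we get $t_J\int_{[J]}(g^{(m)})^2\le C\beta_J^2$.

Define $\Delta\in W_0(J)$ by

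$$\langle\Delta,\psi\rangle_J+t_J\int\Delta^{(m)}\psi^{(m)}=\int(\lambda-t_J)g^{(m)}\psi^{(m)}\qquad(\psi\in W_0(J)).$$

Taking $\psi=\Delta$, applying the Cauchy–Schwarz inequality and summing over $J$ gives

$$\sum_{J\text{ flat}}\Big\{\|\Delta\|_J^2+t_J\int_{[J]}(\Delta^{(m)})^2\Big\}\le C\delta^2\sum_J\beta_J^2\le C\eta^2\bar r.\tag{21}$$

By (10), the function $\bar g=g+\Delta$ satisfies

$$\langle\bar g,\psi\rangle_J+t_J\int\bar g^{(m)}\psi^{(m)}=\langle f,\psi\rangle_J\qquad(\psi\in W_0(J)).$$

A solution of this equation is determined by its $2m$ boundary values. Hence, on the union of the flat blocks, $b-\Delta=f-\bar g$ lies in a linear space of dimension at most $(2m+1)|\Pi|$. This space depends only on $f$, the flat blocks and the $t_J$. Let $P$ be the orthogonal projection onto it.

On the stiff blocks, apply Lemma 10. It gives a refinement $\Pi'$ of those blocks, with $|\Pi'|\le C\eta^2\bar r$, and a vector $\Delta'=g-Q$ with

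$$\|\Delta'\|^2\le\sum_{I\in\Pi'}|I|\,|\Delta'|_I^2\le C\bar r.\tag{22}$$

On the union of the stiff blocks, $b+\Delta'=f-Q$ lies in a linear space of dimension at most $2m|\Pi'|+1$, determined by $f$ and $\Pi'$. Let $P'$ be the projection onto it.

**Step 4: counting.** The matrices $S^\pm$, $P$ and $P'$ depend on $\lambda$ only through its *configuration*. This consists of $\Pi$, $\Pi'$, the labels stiff or flat, and the integers $\delta^{-1}\log t_J$ for flat $J$. We claim that at most $\exp(C\eta^2\bar r)$ configurations occur.

The partitions and labels are described by binary forests rooted in $\Pi_0$ with at most $C\eta^2\bar r$ nodes, at a bounded number of bits per node. The successive differences of the integers $\delta^{-1}\log t_J$ have absolute sum at most $v/\delta+|\Pi|$. They therefore admit at most $\exp\{C(v/\delta+|\Pi|)\}$ choices.

For the first flat block, $1\le|J|/\ell_J\le CD$, which leaves at most $C\delta^{-1}\log\bar r$ choices of $t_J$. Since $\eta^{-2}\le r$, it remains to show that $\log p\le C\log r$.

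If $v\ge1$, then $p\le r^3$ by (6). If $v<1$, choose any element of $\Lambda_n$ with risk at most $2r$. Its coordinates are comparable and it has $D\le Cr$, so $\min_i\ell_i\ge cn/r$. By (10) and Taylor's formula, its noiseless fit lies within $Cr^{2m}\|b\|$ of $\mathcal P_m$. Hence $E_m(k)\le E_m(1)\le Cr^{4m+1}$, and the claim follows.

**Step 5: concentration.** For a fixed matrix $0\le H\le I$ and $x>0$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$P\{|\epsilon^TH\epsilon-\operatorname{tr}H|>C(\sqrt{x\operatorname{tr}H}+x)\}\le2e^{-x}.\tag{23}$$

Put $Z_I=|I|^{-1/2}\max_j|\sum_{i\in I,\,i\le j}\epsilon_i|$. Doob's inequality gives $\mathbb E\exp(Z_I^2/C)\le2$. By independence, $\sum_{I\in\Pi'}Z_I^2\le C(|\Pi'|+x)$ with probability at least $1-e^{-x}$.

Take $x$ to be a large constant times $\eta^2\bar r$, and sum over configurations and over $\bar r$. Outside an event of probability $Ce^{-\eta^2r}$, we have $|\|\epsilon\|^2-n|\le C\eta n$, and every configuration satisfies

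$$|\epsilon^TS^+\epsilon-\operatorname{tr}S^+|+\big|\|S^+\epsilon\|^2-\operatorname{tr}(S^+)^2\big|\le C\eta\bar r,$$

$$\epsilon^T(S^+-S^-)\epsilon+\|P\epsilon\|^2+\|PS^+\epsilon\|^2+\|P'\epsilon\|^2+\sum_{I\in\Pi'}Z_I^2\le C\eta^2\bar r.$$

**Step 6: the four random terms.** By (20),

$$\|(S^+-S)\epsilon\|^2\le\epsilon^T(S^+-S)\epsilon\le C\eta^2\bar r,\qquad0\le\operatorname{tr}(S^+)^2-\operatorname{tr}S^2\le2\operatorname{tr}(S^+-S).$$

Therefore $\epsilon^TS\epsilon-\operatorname{tr}S$ and $\|S\epsilon\|^2-\operatorname{tr}S^2$ are $O(\eta\bar r)$.

Next, (11) and (21) give $\langle\epsilon,\Delta\rangle^2\le C\eta^2\bar r\,\epsilon^TS^+\epsilon$. Summation by parts and (22) give $\langle\epsilon,\Delta'\rangle^2\le C\bar r\sum Z_I^2$. The vectors $b$, $\Delta$ and $\Delta'$ have norm at most $C\sqrt{\bar r}$, so

$$|\langle\epsilon,b\rangle|\le C\sqrt{\bar r}\,(\|P\epsilon\|+\|P'\epsilon\|)+|\langle\epsilon,\Delta\rangle|+|\langle\epsilon,\Delta'\rangle|\le C\eta\bar r.$$

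Finally, $\langle S\epsilon,b\rangle=\langle S^+\epsilon,b\rangle+O(\eta\bar r)$. The flat blocks contribute at most $C\sqrt{\bar r}\|PS^+\epsilon\|+\|S^+\epsilon\|\|\Delta\|\le C\eta\bar r$. On the stiff blocks $S^-=0$, so the squared norm of $S^+\epsilon$ there is at most $C\eta^2\bar r$. Thus $\langle S\epsilon,b\rangle=O(\eta\bar r)$.

Since $nL_n=\|b-S\epsilon\|^2$, these bounds prove (7). They also give

$$\|y-Sy\|^2=\|\epsilon\|^2+nL_n+2\langle\epsilon,b\rangle-2\epsilon^TS\epsilon=\|\epsilon\|^2+R-2T+O(\eta R).$$

Subtract $(1-T/n)^2\|\epsilon\|^2$, and use $\|\epsilon\|^2/n=1+O(\eta)$ and $T\le CR$, to obtain (8). □

## Appendix D: Proof of Theorem 4

Since $\lambda\ge1$, we have $S\le S(1)$. As $n\ge3/\eta$ is large, (12) gives $T/n\le1-2\theta$ for a constant $\theta>0$. The quantity $\operatorname{tr}S^2-T^2/n$ is the sum of squared deviations of the eigenvalues of $S$ from their mean. Lemma 7 therefore gives

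$$\operatorname{tr}S^2-T^2/n\ge\theta^2\{c_\theta D-C(v+1)\}\ge c\operatorname{tr}S^2-C(v+1).$$

As $v+1\le C\eta^2r$, it follows that $R-T^2/n\ge cR$ on $\Lambda_n$.

Put $\Psi(\lambda)=n\,\mathrm{mGCV}(\lambda)-\|\epsilon\|^2$, and work on the event of Theorem 3. By (8), $\Psi\ge cR$ throughout $\Lambda_n$. Whenever $R\le Cr$, we have $T/n\le C\eta$, and hence $\Psi=\{1+O(\eta)\}R$.

Comparison with a near minimizer of $R$ gives $\Psi(\hat\lambda)\le(1+C\eta)r+C$. The last constant accounts for the tolerance $1+1/n$, and it is absorbed because $\eta r\ge1$. We conclude first that $R(\hat\lambda)\le Cr$, and then that $R(\hat\lambda)\le(1+C\eta)r$. Now (7) yields (9). Under (B.1)–(B.3), $\eta\to0$, which gives (5). □

## Appendix E: Proof of Theorem 5

Constants may depend on $M$. Consider $\lambda\in\Lambda_n$ with $t=\min\lambda<1$. Then $S\ge cI$, so $R(\lambda)\ge cn$, and these vectors do not affect $r_n$ for large $n$. Theorems 3 and 4 apply to the rest of $\Lambda_n$, where $\inf\mathrm{mGCV}\to1$ and $\inf L_n\to0$ in probability. It thus suffices to prove that, with probability tending to one, $\mathrm{mGCV}\ge1+c$ and $L_n\ge c$ for all $\lambda$ with $t<1$.

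Put $\tilde\Sigma=\Sigma(\lambda/t)$ and $H=(I-S)/t=\tilde\Sigma(I+t\tilde\Sigma)^{-1}$. Then $\mathrm{mGCV}=n\|Hy\|^2/(\operatorname{tr}H)^2$. Since $\Sigma(1)\le\tilde\Sigma\le M\Sigma(1)$, the eigenvalues of $H$ obey (12). Their mean is of order one, and a fixed proportion of them lie below half the mean. Hence

$$n\operatorname{tr}H^2\ge(1+c)(\operatorname{tr}H)^2.$$

Fix a small $\delta>0$. Approximate $\log(\lambda/t)$ within $2\delta$ by a sequence with at most $1+v_n/\delta=o(n)$ steps and values in $\delta\mathbb Z\cap[0,\log M]$. Round $t$ down to a multiple of $\delta$. This produces $e^{o(n)}$ pairs $(H',S')$, and by monotonicity of $\Sigma$ each $(H,S)$ is within $C\delta$ of one of them in operator norm.

By (23), the sub-Gaussian bound for linear forms and a union bound, all these pairs satisfy

$$\|H'y\|^2\ge\operatorname{tr}H'^2-\delta n,\qquad\|S'y-f\|^2\ge\operatorname{tr}S'^2-\delta n,$$

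with probability tending to one. Also $\|y\|^2\le Cn$ with probability tending to one. The two inequalities then hold for every $(H,S)$ with $C\delta$ in place of $\delta$. Taking $\delta$ small completes the proof. □

## Appendix F: Proof of Theorem 6

We write $s$ and $a$ for $s_n$ and $a_n$.

*Proof of (a).* Constants may depend on $C_0$. For a small fixed $\theta>0$, apply Theorem 2 with $k=\lceil\theta s\rceil$ and $\delta^2=\theta^{2m+1}s/a$. Then $\delta^2E_m(k)\le C\theta s$ and $v_n/\delta=o(s)$. If some $\lambda\in\Lambda(v_n)$ had $R(\lambda)\le\theta s$ with $n$ large, we would get $E_{2m}(C\theta s)\le C\theta s$. This contradicts (C.2) for small $\theta$.

Together with (C.3), this shows $r_n\asymp s$, so (B.1) and (B.3) hold. By (C.1), condition (B.2) holds with $k_n=\lceil\theta_ns\rceil$ and $\theta_n\to0$ slowly enough. Apply Theorem 4. □

For (b), we use the Bayesian interpretation of splines (Wahba, 1978), with an added smooth trend. Put

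$$\ell=n/s,\qquad\lambda_0=\ell^{2m},\qquad S_0=S(\lambda_0),\qquad A=I-S_0.$$

Lemma 7 gives $\operatorname{tr}S_0\asymp s$.

Let $f_0$ be a multiple of an eigenvector for the smallest nonzero eigenvalue of $A$, scaled so that $f_0^TAf_0=a-s$. That eigenvalue is at most $Cs^{-2m}$ by (12), so

$$\|Af_0\|^2\le C(a-s)s^{-2m}=o(s).\tag{24}$$

With a Brownian motion $W$ independent of the errors, let

$$f=f_0+f_1,\qquad f_1=\lambda_0^{-1/2}\int_0^n\phi_x\,dW(x),\qquad K=\operatorname{Cov}f_1.$$

By (10), $S_0z-KAz\in\mathcal P_m$ for every $z$. Consequently

$$AKA=AS_0.\tag{25}$$

Equivalently, the compression of $K$ to $\mathcal P_m^\perp$ is the inverse of $\Sigma(\lambda_0)$ on that space.

**Lemma 11.** *For large $C_0$ and $n$, with probability at least $1-Ce^{-cs}$, the vector $f$ satisfies (C.1), (C.2) and $R(\lambda_0)\le C_0s$.*

*Proof.* By (25), $A^{1/2}KA^{1/2}\le S_0$. Hence (23) gives $f_1^TAf_1\le Cs$ with the stated probability. With (24), this yields $R(\lambda_0)\le Cs$ and $f^TAf\le Ca$. Expand the minimizer in (11) by Taylor's formula on $k\le s$ nearly equal blocks. This gives $E_m(k)\le C(s/k)^{2m}f^TAf$, which is (C.1).

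For (C.2), take $\lfloor s\rfloor$ disjoint blocks of size $\lfloor\ell\rfloor$. On each block $J$, consider the span of eigenvectors $m+1,\dots,2m+1$ of its penalty matrix. This span contains a unit vector $u_J$ orthogonal to $\mathcal P_{2m}$. By (12) and the analogue of (25) on $J$, we have $\operatorname{Var}\langle u_J,f\rangle\ge c$.

These Gaussian variables are independent, since $\langle u_J,\phi_x\rangle=0$ outside $[J]$. Each exceeds a small constant in absolute value with probability at least $0.9$. By Hoeffding's inequality, at least $3s/4$ of them do so, with probability at least $1-e^{-cs}$. A partition into at most $s/4$ pieces cuts at most $s/4$ blocks, so $E_{2m}(s/4)\ge cs$. □

*Proof of (b).* Probabilities refer to the joint law of $f$ and $\epsilon$.

**Step 1: every estimator.** Given $y$, the vector $\zeta=f-\mathbb E(f\mid y)$ is centered Gaussian with covariance $K(I+K)^{-1}\le I$. By (25) and interlacing, the trace of this matrix is at least $\operatorname{tr}S_0-m$. Let $u$ be a unit vector in the direction of $\tilde f-\mathbb E(f\mid y)$. Then

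$$\|f-\tilde f\|^2\ge\|\zeta\|^2-\langle\zeta,u\rangle^2\ge\operatorname{tr}S_0-o_p(s).\tag{26}$$

**Step 2: two independent fields.** Put $\xi=Af_1-S_0\epsilon$, so that $f-S_0y=\xi+Af_0$. By (25), $\xi\sim N(0,S_0)$ and $Ay\sim N(Af_0,A)$ are independent.

Let $g_z$ be the spline fitted to $z$ with penalty $\lambda_0$. Put

$$U_z(x)=\lambda_0^{1/2}g_z^{(m)}(x)=\lambda_0^{-1/2}\langle Az,\phi_x\rangle,\qquad\text{so that}\qquad\|U_z\|_{L_2}^2=z^TAS_0z.$$

We need three estimates. For $t\ge1$ and $|x-x'|\le\ell$,

$$\phi_x^T\{I-S(t^{2m})\}\phi_x\le Ct^{2m-1},\qquad(\phi_x-\phi_{x'})^TA(\phi_x-\phi_{x'})\le C\ell^{2m-2}(1+|x-x'|).\tag{27}$$

For $x$ at distance at least $C\ell$ from both ends,

$$\phi_x^TAS_0A\phi_x\ge c\ell^{2m-1}.\tag{28}$$

To prove (27), let $\chi$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. In the minimum in (11), use $G_x(u)=\chi((u-x)/t)\phi_x(u)$. The residual and the $m$th derivative are supported on $[x,x+t]$, with sizes $O(t^{m-1})$ and $O(1/t)$. This gives the first bound.

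For the second bound, use $G_x-G_{x'}$ with $t=\ell$. Both sizes gain a factor $|x-x'|/\ell$, except that the residual may be $O(\ell^{m-1})$ at the integers between $x$ and $x'$.

To prove (28), let $\nabla_q$ be the $m$th difference with step $q=\lceil\ell\rceil$, and let $N_m$ be the cardinal B-spline. Then $\nabla_q\phi_x(i)=q^{m-1}N_m((x-i)/q)$, and $\sum_{i\in\mathbb Z}N_m((x-i)/q)=q$. The Cauchy–Schwarz inequality gives

$$\|\nabla_q\phi_x\|^2\ge cq^{2m-1},\qquad\|\nabla_qG\|^2\le q^{2m}\int(G^{(m)})^2.$$

Since $\nabla_q$ has norm at most $2^m$, (11) yields $\phi_x^TA\phi_x\ge c\ell^{2m-1}$.

Let $\nu$ be the spectral measure of $\phi_x$ for $\Sigma(\lambda_0)$, and put $H(\theta)=\int\theta u(1+\theta u)^{-1}d\nu(u)$. We have just shown that $H(1)\ge c\ell^{2m-1}$. By (27), $H(\theta)\le C\theta^{1-1/(2m)}\ell^{2m-1}$ whenever $\theta\lambda_0\ge1$.

The part of $H(1)$ from outside $[1/N,N]$ is at most $2H(N)/N+2H(1/N)$. For a large constant $N$, it follows that $\nu([1/N,N])\ge c\ell^{2m-1}$. The left side of (28) equals $\int u^2(1+u)^{-3}d\nu$, so (28) follows.

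**Step 3: local correlations.** By (24), $|U_{f_0}|\le C\sqrt{(a-s)/n}$. Since $\int U_{f_0}^2\ge(a-s)/2$, we obtain $\int|U_{f_0}|\ge c\sqrt{(a-s)n}$.

We also have $\|\phi_x-\phi_{x'}\|^2\le Cn^{2m-2}(1+|x-x'|)$, which controls the increments of $U_{f_0}$. Together with (27), these bounds give $\mathbb EU_y(x)^2\le Ca/n$ and $\mathbb EU_\xi(x)^2\le Cs/n$. For $|x-x'|\le\ell$, the mean squared increments obey the same bounds multiplied by $(1+|x-x'|)/\ell$.

By (28), both fields have variance at least $cs/n$ outside a set of length $O(\ell)=o(n)$. A Gaussian variable has mean absolute value at least a constant times the sum of its absolute mean and its standard deviation. Independence therefore gives

$$\mathbb E\int|U_yU_\xi|\ge c\sqrt{as}.$$

Cut $[1,n]$ at integers into intervals $I$ with lengths between $\omega\ell$ and $3\omega\ell$, where $\omega$ is a small constant. Put $X=\sum_I|\int_IU_yU_\xi|$. Replacing $U_yU_\xi$ by its average on each $I$ changes it by at most $C\sqrt{\omega as}$ in expected $L_1$ norm, by the increment bounds. We fix $\omega$ so that $\mathbb EX\ge c\sqrt{as}$.

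By (25), $U_y-U_{f_0}$ and $U_\xi$ are images of independent standard Gaussian vectors under linear contractions into $L_2$. The Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, gives

$$\operatorname{Var}X\le\mathbb E\|U_y\|_{L_2}^2+\mathbb E\|U_\xi\|_{L_2}^2\le Ca=o(as).$$

It also shows that each of the two norms has variance at most one. Hence, with probability tending to one,

$$X\ge c\sqrt{as},\qquad\|U_y\|_{L_2}^2\le Ca,\qquad\|U_\xi\|_{L_2}^2\le Cs.\tag{29}$$

**Step 4: the oracle.** Let $\delta=\gamma\sqrt{s/a}$, with a small constant $\gamma\in(0,1/2]$. On each $I$, put $\rho=-\delta\operatorname{sign}\int_IU_yU_\xi$, and take $\lambda=\lambda_0(1+\rho)$. Then $V(\lambda)\le C\delta s=C\gamma v_n^*$. For small $\gamma$, we therefore have $\lambda\in\Lambda(v_n)$ along the subsequence, and $\max\lambda\le M\min\lambda$.

Let $d$ be the spline fitted to $y$ with penalty $\lambda$, minus $g_y$. Put $Y=\lambda_0^{1/2}d^{(m)}$. Subtracting the two Euler equations gives

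$$\langle d,\psi\rangle+\int\lambda d^{(m)}\psi^{(m)}=-\int\lambda_0\rho\,g_y^{(m)}\psi^{(m)}.$$

The choice $\psi=d$ yields $\|Y\|_{L_2}\le2\delta\|U_y\|_{L_2}$ and $\|d\|^2\le2\delta^2\|U_y\|_{L_2}^2$. The choice $\psi=g_\xi$, combined with the Euler equation for $g_\xi$, yields

$$\langle\xi,d\rangle=-\int\rho\,(U_y+Y)U_\xi\ge\delta X-2\delta^2\|U_y\|_{L_2}\|U_\xi\|_{L_2}.$$

On the event (29), it follows that $\|\xi-d\|^2\le\|\xi\|^2-c\gamma s+C\gamma^2s$.

Now $f-S(\lambda)y=\xi-d+Af_0$, and $\|\xi\|^2=\operatorname{tr}S_0+o_p(s)$. By (24), for small $\gamma$,

$$nL_n(\lambda)\le\operatorname{tr}S_0-c\gamma s+o_p(s).$$

Comparing this with (26), and using $\operatorname{tr}S_0\asymp s$, we see that the event in (b) has joint probability tending to one. By Lemma 11, $f\in\mathcal F_n$ with probability tending to one. Averaging over $f$ gives deterministic vectors in $\mathcal F_n$ for which the conditional probability tends to one. □
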